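\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{u^\dagger}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Ran}{Ran}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}{Assumption}

\title[Averaged 3DVAR without Diagonalization]{Iterate Averaged 3DVAR without Diagonalization: Sharp Rates, Efficiency, and Adaptation at a Fixed Gain}
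\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jones \& Simpson showed that averaging the iterates of 3DVAR makes this fixed gain filter converge for linear statistical inverse problems. When the background covariance and the forward operator are not simultaneously diagonalizable, their result is an upper bound in a restricted range of norms. They left its sharpness open and expected the rate $n^{-1}$ to be out of reach.

We determine the worst case mean squared error, up to constants, for every smoothness, every weak norm and every value of the regularization parameter. We characterize when the rate $n^{-1}$ holds, and show that the average then attains the exact asymptotic minimax constant. For polynomially decaying spectra, we prove that no reweighting of the iterates beats the variance exponent of the plain average in the norms considered by Jones \& Simpson. One thresholding step does: with the parameter fixed arbitrarily, the thresholded average is minimax rate optimal in all norms of the scale at once, adapts to the smoothness, and does not saturate. Finally, the Bayesian error covariance of averaged 3DVAR never exceeds $7/6$ times that of the Kalman filter.
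\end{abstract}

\maketitle

\section{Introduction}

We study the recovery of $\ut$ from a stream of observations
\begin{equation}\label{e:data}
y_n=A\ut+\eta_n,\qquad \eta_n\overset{\rm i.i.d.}{\sim}N(0,\gamma^2I),
\end{equation}
where $A:X\to Y$ is a compact operator between real separable Hilbert spaces. If $\ut$ is regarded as the state of a dynamical system at rest, then \eqref{e:data} is a filtering problem. Iglesias, Lin, Lu, \& Stuart \cite{ILLS} analyzed the Kalman filter and 3DVAR from this point of view. The second is much cheaper, since its gain is computed once, but it does not converge unless its parameter is tuned to the number of observations.

Jones \& Simpson \cite{JS} removed this defect by averaging the iterates, in the manner of Polyak \& Juditsky \cite{PJ}. Their strongest estimates require a basis that diagonalizes both $A^*A$ and the background covariance. For the general case, they asked whether their bound is sharp, and they anticipated that the Monte Carlo rate $n^{-1}$ cannot occur in infinite dimensions \cite[Remark 4.3 and Section 6]{JS}.

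Here we settle both points, the second contrary to that expectation. We then show that a further post-processing of the average yields minimax rates from a single run at an arbitrary fixed parameter. No result below assumes simultaneous diagonalization.

\subsection{Filtering Algorithms}

Fix an initial guess $u_0$, a background covariance $\Sigma$, and $\alpha>0$. Throughout,
\[
h=\alpha/n .
\]
The Kalman filter started from $N(u_0,C_0)$, with $C_0=\gamma^2\Sigma/\alpha$, returns the posterior $N(m_n,C_n)$, where
\begin{equation}\label{e:kalman}
C_n=\frac{\gamma^2}{\alpha}\,\Sigma^{1/2}\,h\,(hI+\Sigma^{1/2}A^*A\Sigma^{1/2})^{-1}\Sigma^{1/2}.
\end{equation}
3DVAR keeps the first Kalman gain for all time:
\begin{equation}\label{e:3dvar}
u_n=u_{n-1}+\calK(y_n-Au_{n-1}),\qquad \calK=\Sigma A^*(A\Sigma A^*+\alpha I)^{-1}.
\end{equation}
Our subject is its running average, $\bar u_n=n^{-1}\sum_{k=1}^nu_k$.

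\subsection{Key Assumptions and Prior Results}

\begin{assume}\label{a1}
~
\begin{enumerate}
\item $X$ is infinite dimensional, and $\Sigma$ is self-adjoint and compact, with an orthonormal eigenbasis $\{\varphi_i\}$ and eigenvalues $1=\sigma_1\ge\sigma_2\ge\dots>0$. We write $\|x\|_t=\|\Sigma^{t/2}x\|$.
\item For given $\nu>0$ and $C>1$, $\Sigma^{\nu+2}$ is trace class, and $A$ belongs to the class $\calA$ of operators satisfying
\[
C^{-1}\|x\|_\nu\le\|Ax\|\le C\|x\|_\nu,\qquad x\in X.
\]
\item For given $s\ge0$ and $R>0$, $\ut$ belongs to $\Theta_s=\{u:\|u-u_0\|_{-s}\le R\}$.
\end{enumerate}
\end{assume}

The normalization $\sigma_1=1$ can be absorbed into $\alpha$. The trace condition makes $\calK$ Hilbert--Schmidt, so that $u_n\in X$. Assumption \ref{a1} is weaker than its counterpart in \cite{ILLS,JS}, where $\Sigma$ is trace class and $s\le\nu+2$. For explicit exponents we sometimes add a condition on $\Sigma$ alone.

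\begin{assume}\label{a2}
$\sigma_i\asymp i^{-1/d}$ for some $d\in(0,1]$.
\end{assume}

In the notation of \cite{JS}, $d=1/(1+2\epsilon)$, $\nu=2pd$ and $s=2\beta d$. Given $t\ge0$, set
\[
\Bias_n^2(A)=\sup_{\ut\in\Theta_s}\|\E\bar u_n-\ut\|_t^2,\qquad
\Var_n(A)=\E\|\bar u_n-\E\bar u_n\|_t^2 .
\]
Their sum, $\calR_n(A,\alpha)$, is the worst case mean squared error of $\bar u_n$ over $\Theta_s$. The minimax risk $\calM_n(A)$ is the infimum of the same quantity over all estimators based on $y_1,\dots,y_n$. The result that we improve is the following.

\begin{thm}[Theorem 1.6 of \cite{JS}]\label{t:JS}
Let Assumption \ref{a1} hold with $\Sigma$ trace class, $s\le\nu+2$ and $0\le t\le\nu$. If $\tau\in[0,1]$ and $\Sigma^{t+1-\tau(1+\nu)}$ is trace class, then
\[
\calR_n(A,\alpha)\lesssim R^2h^{\frac{s+t}{1+\nu}}+\frac{\gamma^2}{\alpha}\Tr(\Sigma^{t+1-\tau(1+\nu)})\,h^{\tau}.
\]
\end{thm}

Under Assumption \ref{a2} with $d<1$ and simultaneous diagonalization, \cite[Theorem 1.7]{JS} covers all $s,t\ge0$. The bias exponent is then $\min\{s+t,2+2\nu\}/(1+\nu)$, and the variance exponent is any $\tau\le1$ strictly below
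\[
\bar\tau=\frac{t+1-d}{1+\nu}.
\]
The benchmark under Assumption \ref{a2} is the classical minimax rate (see \cite{MR,MP} and Proposition \ref{p:lower}),
\[
\varepsilon_n=
\begin{cases}
n^{-\frac{s+t}{s+\nu+d}},&t<\nu+d,\\
n^{-1}\log n,&t=\nu+d,\\
n^{-1},&t>\nu+d.
\end{cases}
\]
In the first regime, tuning $\alpha$ in \cite[Corollary 1.9]{JS} approaches this exponent without reaching it.

Other related work concerns unaveraged methods. Lu, Niu, \& Werner \cite{LNW} analyze the continuous time filters when the prior covariance is a power of $A^*A$. Non-commuting Gaussian priors are treated in \cite{ALS,Mathe} by the Hilbert scale technique that goes back to \cite{Natterer}; for very smooth solutions, \cite{Mathe} strengthens the link between $A$ and $\Sigma$. Efficiency of posterior means in weak norms is proved in \cite{CN} for direct observations and in \cite{GK} for an elliptic inverse problem.

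\subsection{Main Results}

Define
\[
\mu_i=\sigma_i^{1+\nu},\qquad \hat s=\min\{s,\nu+2\},\qquad \hat t=\min\{t,\nu\},
\]
\[
\sfB(h)=\sup_i\frac{h^2\sigma_i^{\hat s+\hat t}}{(h+\mu_i)^2},\qquad
\sfV(h)=\sum_{i=1}^\infty\sigma_i^{t-\nu}\Big(\frac{\mu_i}{h+\mu_i}\Big)^2 .
\]

\begin{thm}\label{t:sharp}
Under Assumption \ref{a1}, for all $s,t\ge0$, $\alpha>0$ and $n\ge1$,
\[
\sup_{A\in\calA}\calR_n(A,\alpha)\asymp R^2\,\sfB(h)+\frac{\gamma^2}{n}\sfV(h),
\]
with constants depending only on $C$, $\nu$, $s$ and $t$. Moreover, $\Var_n(A)\asymp\gamma^2\sfV(h)/n$ for every $A\in\calA$. If $s\le\nu+2$ and $t\le\nu$, then $\Bias_n^2(A)\asymp R^2\sfB(h)$ for every $A\in\calA$ as well.
\end{thm}

Theorem \ref{t:JS} follows, because
\begin{equation}\label{e:compare}
\sfB(h)\le h^{\frac{\hat s+\hat t}{1+\nu}},\qquad
\frac{\sfV(h)}{n}=\frac1\alpha\sum_i\sigma_i^{t+1}\frac{h\mu_i}{(h+\mu_i)^2}
\le\frac{h^\tau}{\alpha}\sum_i\sigma_i^{t+1-\tau(1+\nu)} .
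\end{equation}

\begin{cor}\label{c:rates}
Let Assumptions \ref{a1} and \ref{a2} hold, fix $\gamma$ and $R$, and let $n\ge2$.
\begin{enumerate}
\item For fixed $\alpha$,
\[
\sup_{A\in\calA}\calR_n(A,\alpha)\asymp n^{-\frac{\hat s+\hat t}{1+\nu}}+
\begin{cases}n^{-\bar\tau},&t<\nu+d,\\ \varepsilon_n,&t\ge\nu+d.\end{cases}
\]
\item For the best $\alpha$,
\[
\inf_{\alpha>0}\sup_{A\in\calA}\calR_n(A,\alpha)\asymp
\begin{cases}n^{-\frac{\hat s+\hat t}{\hat s+\hat t+\nu+d-t}},&t<\nu+d,\\ \varepsilon_n,&t\ge\nu+d.\end{cases}
\]
\item There is one operator $A_\star\in\calA$, with $A_\star^*A_\star-\Sigma^\nu$ of rank two, that attains the rates in (1) and (2) within a factor $\log^2n$, for all $s,t\ge0$.
\end{enumerate}
\end{cor}

We note three consequences.
\begin{itemize}
\item The exponents supplied by Theorem \ref{t:JS} cannot be increased past $(s+t)/(1+\nu)$ and $\bar\tau$ for any $A\in\calA$. The endpoint $\bar\tau$, which is excluded in \cite{JS}, is attained whenever $\bar\tau<1$.
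\item Tuned averaged 3DVAR is minimax rate optimal over $\calA$ if and only if either $t\ge\nu+d$, or both $s\le\nu+2$ and $t\le\nu$.
\item The diagonal rates of \cite{JS} do not all survive without diagonalization. For $\nu<t<\nu+d$, no choice of $\alpha$ reaches the minimax exponent for $A_\star$.
\end{itemize}

Next we identify when the Monte Carlo rate holds. If $\Sigma^{t-\nu}$ is trace class, then $\Sigma^{t/2}A^+$ extends to a Hilbert--Schmidt operator $L:Y\to X$, where $A^+$ is the Moore--Penrose inverse.

\begin{thm}\label{t:efficient}
Under Assumption \ref{a1}, fix $\alpha>0$. Then $\sup_{A\in\calA}\calR_n(A,\alpha)=O(n^{-1})$ if and only if $s\ge1$ and $\Sigma^{t-\nu}$ is trace class. In that case, for every $A\in\calA$,
\[
\lim_{n\to\infty}n\calR_n(A,\alpha)=\lim_{n\to\infty}n\calM_n(A)=\gamma^2\Tr(LL^*),
\]
and $\sqrt n\,\Sigma^{t/2}(\bar u_n-\ut)$ converges in law to $N(0,\gamma^2LL^*)$ in $X$.
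\end{thm}

In the stronger norms, the variance $n^{-\bar\tau}$ prevents a fixed $\alpha$ from exploiting any smoothness beyond $s=1-d$. Geometric and tail averages are useful in stochastic gradient methods \cite{NR,MNR}, so one might hope that other weights help. They do not, even when they are signed and chosen with knowledge of $\ut$.

\begin{thm}\label{t:weights}
Under Assumptions \ref{a1} and \ref{a2}, fix $\alpha>0$, $\ut\ne u_0$, and $t\in[0,\nu]$ with $\bar\tau>0$. There is a $c>0$ such that, for all $n\ge1$ and all deterministic $w_0,\dots,w_n\in\R$ with sum one,
\[
\E\Big\|\sum_{k=0}^nw_ku_k-\ut\Big\|_t^2\ge c\,n^{-\bar\tau}.
\]
\end{thm}

A nonlinear post-processing step overcomes this barrier. For $j\ge0$, let $Q_j$ be the orthogonal projection onto the span of $\{\varphi_i:2^j\le i<2^{j+1}\}$. Put $\delta_n=C\gamma/\sqrt n$ and
\begin{equation}\label{e:hat}
\hat u_n=u_0+\sum_{j\in J_n}Q_j(\bar u_n-u_0),
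\end{equation}
\[
J_n=\big\{j:\ 2^j\le\log n\ \text{ or }\ \|Q_j(\bar u_n-u_0)\|_\nu>8\cdot2^{j/2}\delta_n\big\}.
\]
This step does not involve $s$, $t$ or $R$, makes no further use of $A$, and is not fed back into the filter.

For our principal result we also allow the gain in \eqref{e:3dvar} to be built from any bounded, positive, injective operator $\Gamma$ in place of $\Sigma$. The norms, $\Theta_s$ and $Q_j$ are still those of $\Sigma$. If the gain is not Hilbert--Schmidt, $\bar u_n$ is understood weakly, as the data are. The proof shows that $\hat u_n\in X$ almost surely.

\begin{thm}\label{t:adaptive}
Under Assumptions \ref{a1} and \ref{a2}, fix any $\alpha>0$. Suppose that $\Sigma^s\le c_\Gamma\Gamma$ for some constant $c_\Gamma$. This holds for every $s\ge1$ if $\Gamma=\Sigma$, and for every $s\ge0$ if $\Gamma=I$. Then, for every $t\ge0$ and $n\ge2$,
\begin{equation}\label{e:adaptive}
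\sup_{\ut\in\Theta_s}\E\|\hat u_n-\ut\|_t^2\asymp\calM_n(A)\asymp\varepsilon_n,
\end{equation}
uniformly in $A\in\calA$. If $t>\nu+d$, the ratio of the first two quantities tends to one for each $A\in\calA$. When $\Gamma=\Sigma$ and $t\le\nu$, \eqref{e:adaptive} also holds for $1-d\le s<1$.
\end{thm}

There is no upper limit on $s$ or $t$. Thus a single run at an untuned $\alpha$ attains the minimax rate even where Corollary \ref{c:rates} shows that the plain average fails for every $\alpha$.

Block thresholding is a standard device \cite{KPT,Cai,CT}, and thresholding after a preliminary inversion appears in \cite{NCB,HR}. Adaptive minimax estimation from batch data is known from such work. The new point is that averaged 3DVAR, at any fixed $\alpha$, can serve as the preliminary inversion. In the norm $\|\cdot\|_\nu$, its entire bias is no larger in order than the noise in one coordinate, and the threshold removes the two together.

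Finally, we compare the two filters with no link between $A$ and $\Sigma$. The statement is in the spirit of the comparison between gradient flow and ridge regression in \cite{AKT}.

\begin{thm}\label{t:kalman}
Let $A$ be bounded, let $\Sigma\ge0$ be trace class, and let $\ut\sim N(u_0,C_0)$ be independent of the noise. For all $n$ and $\alpha$, the covariance $\bar C_n$ of $\bar u_n-\ut$ satisfies
\[
C_n\le\bar C_n\le\tfrac76\,C_n .
\]
\end{thm}

\subsection{Outline}
Section \ref{s:prelim} collects the error representation and some auxiliary estimates. Section \ref{s:scalar} treats a single mode and proves Theorem \ref{t:kalman}. The other results are proved in Section \ref{s:infinite}. Section \ref{s:example} gives an example, and Section \ref{s:disc} lists what remains open.

\section{Preliminary Results}\label{s:prelim}

For $\lambda\ge0$, let
\[
r(\lambda)=\frac{\alpha}{\alpha+\lambda},\qquad
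\rho_n(\lambda)=\frac1n\sum_{k=1}^nr(\lambda)^k,\qquad
\omega_n(\lambda)=\frac1n\sum_{k=1}^n\big(1-r(\lambda)^k\big)^2 .
\]

\begin{lem}\label{l:scalar}
We have $\omega_n\le1$, $\lambda\rho_n(\lambda)^2\le h$, and
\[
\frac{h}{h+\lambda}\le\rho_n(\lambda)\le\frac{2h}{h+\lambda},\qquad
\frac13\Big(\frac{\lambda}{h+\lambda}\Big)^2\le\omega_n(\lambda)\le4\Big(\frac{\lambda}{h+\lambda}\Big)^2 .
\]
\end{lem}

\begin{proof}
Let $x=\lambda/h>0$. Summing the geometric series gives $\rho_n=(1-r^n)/x$. For $1\le k\le n$, Bernoulli's inequality gives
\[
\frac kn\,\frac{x}{1+x}\le1-r^k\le\min\{1,x\}\le\frac{2x}{1+x}.
\]
All claims follow, using $n^{-3}\sum_{k\le n}k^2\ge1/3$.
\end{proof}

Let the gain be built from $\Gamma$, and write
\[
B=A\Gamma^{1/2},\qquad T=B^*B,\qquad H=BB^*,\qquad v_0=u_0-\ut .
\]
Unless stated otherwise, $\Gamma=\Sigma$. To weights $w_0,\dots,w_n$ with sum one we associate the polynomials
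\begin{equation}\label{e:poly}
P(r)=\sum_{k=0}^nw_kr^k,\quad f_j(r)=(1-r)\sum_{k=j}^nw_kr^{k-j},\quad E(r)=\sum_{j=1}^nf_j(r)^2 .
\end{equation}
For the plain average, $P(r(\lambda))=\rho_n(\lambda)$, $f_j(r)=(1-r^{n-j+1})/n$, and $E(r(\lambda))=\omega_n(\lambda)/n$. The next lemma extends \cite[Lemma 2.8]{JS}.

\begin{lem}\label{l:rep}
We have $\sum_kw_ku_k-\ut=I^{\rm bias}+I^{\rm var}$, where
\[
I^{\rm bias}=P(I-\calK A)v_0,\qquad I^{\rm var}=\sum_{j=1}^n\Gamma^{1/2}T^{-1}f_j(r(T))B^*\eta_j .
\]
If $v_0=\Gamma^{1/2}z$, then $I^{\rm bias}=\Gamma^{1/2}P(r(T))z$. The covariance of $I^{\rm var}$ is $\gamma^2\Gamma^{1/2}T^{-1}E(r(T))\Gamma^{1/2}$, and
\begin{equation}\label{e:dataspace}
AI^{\rm bias}=P(r(H))Av_0,\qquad AI^{\rm var}=\sum_{j=1}^nf_j(r(H))\eta_j .
\end{equation}
\end{lem}

Here $T^{-1}f_j(r(T))$ stands for the bounded function $f_j(r(\lambda))/\lambda$ of $T$, and likewise for $E$.

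\begin{proof}
Iterating \eqref{e:3dvar},
\[
u_k-\ut=(I-\calK A)^kv_0+\sum_{j\le k}(I-\calK A)^{k-j}\calK\eta_j .
\]
Now use $\calK=\Gamma^{1/2}(\alpha I+T)^{-1}B^*$, $(I-\calK A)\Gamma^{1/2}=\Gamma^{1/2}r(T)$, $A\calK=I-r(H)$, and $(\alpha+\lambda)^{-1}=(1-r(\lambda))/\lambda$.
\end{proof}

For the plain average we denote these two terms by $\bar I_n^{\rm bias}$ and $\bar I_n^{\rm var}$.

Under Assumption \ref{a1}, $A=W\Sigma^{\nu/2}$, where $W:X\to Y$ satisfies $C^{-1}\|x\|\le\|Wx\|\le C\|x\|$. Set $M=W^*W$ and $G=M^{-1}W^*$. Then
\begin{equation}\label{e:G}
GA=\Sigma^{\nu/2},\qquad GG^*=M^{-1}\le C^2I,\qquad L=\Sigma^{(t-\nu)/2}G,
\end{equation}
and $G$ vanishes on $(\Ran A)^\perp$. Let $(\lambda_i,\psi_i)$ be the eigenpairs of the compact injective operator $T$, in decreasing order. The vectors $\chi_i=\lambda_i^{-1/2}B\psi_i$ are eigenvectors of $H$ and form an orthonormal basis of $\overline{\Ran A}$.

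\begin{lem}\label{l:white}
For any $\Gamma$, the covariance of $\Sigma^{\nu/2}\bar I_n^{\rm var}$ is at most $\delta_n^2I$. If $\Sigma^s\le c_\Gamma\Gamma$ and $\ut\in\Theta_s$, then $v_0=\Gamma^{1/2}z$ with $\|z\|^2\le c_\Gamma R^2$, and
\[
\|\bar I_n^{\rm bias}\|_\nu^2\le C^2c_\Gamma R^2\,\alpha/n .
\]
\end{lem}

\begin{proof}
By \eqref{e:dataspace} and \eqref{e:G}, the covariance equals $n^{-1}\gamma^2G\omega_n(H)G^*\le\delta_n^2I$. The vector $z$ exists by Douglas' range inclusion theorem (see \cite[Theorem 1]{Mathe}). Finally, $\Sigma^{\nu/2}\bar I_n^{\rm bias}=G\rho_n(H)Bz$, and $\|\rho_n(H)B\|^2\le h$ by Lemma \ref{l:scalar}.
\end{proof}

When $\Gamma=\Sigma$, put $S=\Sigma^{1+\nu}$. Then $T=S^{1/2}MS^{1/2}$, so $C^{-2}S\le T\le C^2S$, and the min-max principle gives $C^{-2}\mu_i\le\lambda_i\le C^2\mu_i$. We recall the standard consequence of the Heinz inequality; see \cite[Section 8.4]{EHN}.

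\begin{prop}\label{p:heinz}
For $|\theta|\le1$, the operators $S^{\theta/2}$ and $T^{\theta/2}$ have the same domain, on which $C^{-1}\|S^{\theta/2}x\|\le\|T^{\theta/2}x\|\le C\|S^{\theta/2}x\|$.
\end{prop}

It follows that $\|FS^{\theta/2}\|\asymp\|FT^{\theta/2}\|$ for bounded $F$ and $|\theta|\le1$. For $\theta\ge0$, take adjoints. For $\theta<0$, note that $\|FS^{\theta/2}\|$ is the least $K$ with $\|Fx\|\le K\|S^{|\theta|/2}x\|$ for all $x$.

Last, we need a version of the usual block thresholding inequality that tolerates a bias and correlated noise.

\begin{lem}\label{l:block}
Let $y=\theta+b+\xi\in\R^N$, where $\theta$ and $b$ are deterministic and $\xi$ is centered Gaussian with covariance at most $\delta^2I$. Let $\hat\theta=y\,\one\{|y|>8\delta\sqrt N\}$. Then, with an absolute constant,
\[
\E|\hat\theta-\theta|^2\lesssim\min\{|\theta|^2,N\delta^2\}+|b|^2\,\one\{|b|^2>4N\delta^2\}+\delta^2(2/e)^{N/2}.
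\]
\end{lem}

\begin{proof}
Let $\vartheta=8\delta\sqrt N$ and $\zeta=b+\xi$. We always have $|\hat\theta-\theta|\le\vartheta+|\zeta|$, and $\hat\theta=0$ if $|\theta|,|\zeta|\le\vartheta/2$. Hence $|\hat\theta-\theta|\le3\min\{|\theta|,\vartheta/2\}$ when $|\zeta|\le\vartheta/2$. Otherwise $|\hat\theta-\theta|\le3|\zeta|\le6\max\{|b|,|\xi|\}$, and this maximum exceeds $\vartheta/4=2\delta\sqrt N$.

It remains to bound $\E[Z\one\{Z>4N\}]$ for $Z=|\xi|^2/\delta^2$. We have $\E e^{Z/4}\le2^{N/2}$ and $Z\one\{Z>4N\}\le8e^{-N/2}e^{Z/4}$, so this expectation is at most $8(2/e)^{N/2}$.
\end{proof}

\section{Analysis of the Scalar Problem}\label{s:scalar}

By Lemma \ref{l:rep}, the error in one eigenmode of $T$ is governed by $P$ and $E$. We examine these functions first.

\subsection{3DVAR}

The following lemma says that a small variance forces the bias to vary slowly from one mode to the next, whatever the weights.

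\begin{lem}\label{l:weights}
For the polynomials \eqref{e:poly} and $0<r\le r'<1$,
\[
(1-P(r))^2\le nE(r),\qquad (P(r)-P(r'))^2\le\frac{E(r)}{1-r'} .
\]
\end{lem}

\begin{proof}
We may assume $r<r'$. Exchanging the order of summation,
\[
\sum_{j=1}^nf_j(r)=1-P(r),\qquad
\sum_{j=1}^nf_j(r)(r')^{j-1}=\frac{1-r}{r'-r}\,\big(P(r')-P(r)\big).
\]
Apply the Cauchy--Schwarz inequality to each identity. For the second, use $r'-r\le1-r$ and $\sum_{j\ge1}(r')^{2(j-1)}\le1/(1-r')$.
\end{proof}

\subsection{Kalman Filter}

\begin{proof}[Proof of Theorem \ref{t:kalman}]
Let $x=\lambda/h$. By Lemma \ref{l:rep}, $\bar C_n=\gamma^2\alpha^{-1}\Sigma^{1/2}g(T)\Sigma^{1/2}$, where $g=\rho_n^2+\omega_n/x$. In view of \eqref{e:kalman}, it suffices to prove $1\le(1+x)g\le7/6$ for $x>0$; the case $x=0$ follows by continuity.

The lower bound holds because $\omega_n\ge(1-\rho_n)^2$, and $\rho^2+(1-\rho)^2/x\ge1/(1+x)$ for all real $\rho$.

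For the upper bound, $x=n(1-r)/r$, and summing the geometric series gives
\begin{align*}
x^2g&=(1-r^n)^2+x-2(1-r^n)+\frac{r}{1+r}(1-r^{2n})\\
&=x-(1-r)\sum_{k=0}^{n-1}r^{2k}.
\end{align*}
Let $z=\lambda/\alpha=x/n$. Then $r\ge e^{-z}$. Also $1-r\ge(1-e^{-2z})/2$, since $e^{-2z}\ge(1-z)/(1+z)$. Therefore $x^2g\le x-(1-e^{-2x})/2$. With $y=2x$, we obtain
\[
(1+x)g\le1+\frac{y-2+(2+y)e^{-y}}{y^2}
=1+\sum_{j=1}^\infty\frac{j}{(j+1)(j+2)}\,\frac{e^{-y}y^j}{j!}\le\frac76,
\]
because $j/((j+1)(j+2))\le1/6$ for every integer $j\ge1$.
\end{proof}

\section{Analysis of the Infinite Dimensional Problem}\label{s:infinite}

Throughout this section,
\[
a=\frac{t+1}{1+\nu}>0,\qquad b=\frac{s-1}{1+\nu}>-1,\qquad \hat a=\min\{a,1\},\qquad\hat b=\min\{b,1\}.
\]
With this notation,
\[
\sfB(h)=\sup_i\frac{h^2\mu_i^{\hat a+\hat b}}{(h+\mu_i)^2},\qquad
\sfV(h)=\sum_i\frac{\mu_i^{a+1}}{(h+\mu_i)^2}.
\]

\subsection{General Case}

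\begin{prop}\label{p:bias}
Under Assumption \ref{a1}, $\sup_{A\in\calA}\Bias_n^2(A)\asymp R^2\sfB(h)$. If $a,b\le1$ or $a,b>1$, then $\Bias_n^2(A)\asymp R^2\sfB(h)$ for every $A\in\calA$.
\end{prop}

\begin{proof}
Write $v_0=\Sigma^{s/2}w$ with $\|w\|\le R$. The bias depends continuously on $w$, so we may restrict $w$ to the domain of $S^{b/2}$. Lemma \ref{l:rep} then gives
\[
\Bias_n(A)=R\,\|S^{a/2}\rho_n(T)S^{b/2}\| .
\]
Since $\|S\|=1$, replacing $(a,b)$ by $(\hat a,\hat b)$ does not decrease this norm. By Proposition \ref{p:heinz} and Lemma \ref{l:scalar},
\[
\|S^{\hat a/2}\rho_n(T)S^{\hat b/2}\|^2\asymp\sup_i\lambda_i^{\hat a+\hat b}\rho_n(\lambda_i)^2\asymp\sfB(h).
\]
This proves the upper bound in general, and the lower bound when $a,b\le1$. For all $a$, $b$ and $A$, we also have
\begin{equation}\label{e:trivial}
\Bias_n(A)\ge R\inner{\rho_n(T)\varphi_1}{\varphi_1}\ge\frac{Rh}{h+C^2}.
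\end{equation}
This settles the case $a,b>1$, in which $\sfB(h)=h^2/(1+h)^2$. It also settles the case $h\ge1$, since $\sfB\le1$.

It remains to consider $h\le1$ and $c:=\min\{a,b\}\le1<\max\{a,b\}$, so that $\hat a+\hat b=1+c$. Let $e=\sum_{i\ge2}e_i\varphi_i$ satisfy $\|e\|\le1-C^{-2}$, let $U:X\to Y$ be an isometry, and put
\begin{equation}\label{e:Ae}
M_e=I+\varphi_1\otimes e+e\otimes\varphi_1,\qquad A_e=UM_e^{1/2}\Sigma^{\nu/2}.
\end{equation}
The spectrum of $M_e$ lies in $[C^{-2},C^2]$, so $A_e\in\calA$. For this operator, the coordinates of $z=(hI+T)^{-1}\varphi_1$ in the basis $\{\varphi_i\}$ satisfy
\[
z_1\ge\frac1{h+C^2},\qquad (h+\mu_i)z_i+\mu_i^{1/2}e_iz_1=0\quad(i\ge2).
\]
Test the bias operator against $\varphi_1$ on the side with the larger exponent. Using Proposition \ref{p:heinz} twice, with Lemma \ref{l:scalar} in between,
\begin{equation}\label{e:arrow}
\begin{split}
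R^{-2}\Bias_n^2(A_e)&\ge\|S^{c/2}\rho_n(T)\varphi_1\|^2\gtrsim h^2\|T^{c/2}z\|^2\\
&\gtrsim h^2\|S^{c/2}z\|^2\gtrsim h^2+\sum_{i\ge2}e_i^2\,\frac{h^2\mu_i^{1+c}}{(h+\mu_i)^2}.
\end{split}
\end{equation}
Taking $e=(1-C^{-2})\varphi_i$ and maximizing over $i\ge2$ completes the proof.
\end{proof}

Unlike the bias, the variance is insensitive to the lack of commutativity, even for $t>\nu$, where Proposition \ref{p:heinz} is unavailable.

\begin{prop}\label{p:var}
Under Assumption \ref{a1}, $\Var_n(A)\asymp\gamma^2\sfV(h)/n$ for all $t\ge0$ and all $A\in\calA$.
\end{prop}

\begin{proof}
By Lemmas \ref{l:scalar} and \ref{l:rep},
\[
\Var_n(A)\asymp\frac{\gamma^2}{n}\sum_i\pi_i\Big(\frac{\lambda_i}{h+\lambda_i}\Big)^2,\qquad
\pi_i=\frac{\inner{S^a\psi_i}{\psi_i}}{\lambda_i}.
\]
Recall that $\lambda_i\asymp\mu_i$. If $a\le1$, Proposition \ref{p:heinz} gives $\pi_i\asymp\mu_i^{a-1}$, and we are done.

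Let $a>1$. Jensen's inequality gives $\inner{S^a\psi_i}{\psi_i}\ge\inner{S\psi_i}{\psi_i}^a\ge(C^{-2}\lambda_i)^a$, which is the lower bound.

For the upper bound, set $g_i=\lambda_i^{-1/2}S^{1/2}\psi_i$. Since $S\le C^2T$, we have $\|\sum_ic_ig_i\|^2\le C^2\sum_ic_i^2$ for all finite sequences $(c_i)$. Hence $F_m=\sum_{i\le m}g_i\otimes g_i$ has rank at most $m$ and satisfies $0\le F_m\le C^2I$. Ky Fan's maximum principle yields
\[
\sum_{i\le m}\pi_i=\Tr(S^{a-1}F_m)\le C^2\sum_{i\le m}\mu_i^{a-1}\qquad\text{for every }m.
\]
The factors $(\lambda_i/(h+\lambda_i))^2$ are nonincreasing in $i$. Summation by parts therefore lets us replace $\pi_i$ by $C^2\mu_i^{a-1}$ in the series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Add the estimates of Propositions \ref{p:bias} and \ref{p:var}. The condition $a,b\le1$ is the same as $t\le\nu$ and $s\le\nu+2$.
\end{proof}

\subsection{Polynomial Spectral Decay}

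\begin{proof}[Proof of Corollary \ref{c:rates}]
Let $q=(\hat s+\hat t)/(1+\nu)\in[0,2]$. For $h\le1$, put $m=\lceil h^{-d/(1+\nu)}\rceil$, so that $\mu_m\asymp h$. Then $\sfB(h)\asymp h^q$. Splitting the series for $\sfV$ at $m$,
\[
\sfV(h)\asymp\sum_{i\le m}i^{\frac{\nu-t}{d}}+h^{-2}\sum_{i>m}i^{-\frac{t+\nu+2}{d}}\asymp
\begin{cases}
h^{-\frac{\nu+d-t}{1+\nu}},&t<\nu+d,\\
1+\log(1/h),&t=\nu+d,\\
1,&t>\nu+d.
\end{cases}
\]
For $h\ge1$, the squared bias is bounded below by a constant, by \eqref{e:trivial}. Part (1) follows by setting $h=\alpha/n$, and part (2) by minimizing $h^q+\sfV(h)/n$ over $h\le1$.

For part (3), let $A_\star=A_e$ as in \eqref{e:Ae}, with $e_i$ a small constant multiple of $(i\log^2i)^{-1/2}$. The indices $m<i\le2m$ in \eqref{e:arrow} give
\[
\Bias_n^2(A_\star)\gtrsim\frac{h^q}{(1+\log(1/h))^2},\qquad h\le1.
\]
In the cases not covered by \eqref{e:arrow}, Proposition \ref{p:bias} gives the same bound without the logarithm. This proves the claim for fixed $\alpha$.

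For tuned $\alpha$, let $h_*$ be a negative power of $n$ that realizes the rate in (2); we may assume $q>0$, as otherwise the bias is bounded below for every $A$. Choose it so that both $h_*^q$ and $\sfV(h_*)/n$ have the order of that rate, up to a factor $\log n$ in the first when $t=\nu+d$. If $h\le h_*$, the variance is at least of the order of the rate. If $h>h_*$, the last display and \eqref{e:trivial} apply, with $\log(1/h)\lesssim\log n$. This proves the claim for $t<\nu+d$. For $t\ge\nu+d$, it follows directly from the lower bound $\calM_n(A_\star)\gtrsim\varepsilon_n$ of Proposition \ref{p:lower} below.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:weights}]
Constants may depend on everything except $n$ and the weights. Write the mean squared error as $\kappa^2n^{-\bar\tau}$ with $\kappa\ge0$. We must show $\kappa\gtrsim1$. Let $r_i=r(\lambda_i)$ and $d'=d/(1+\nu)$, so that $\lambda_i\asymp i^{-1/d'}$ and $\bar\tau=a-d'$.

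Since $Av_0\neq0$, there is an index $i_0$ with $\inner{Av_0}{\chi_{i_0}}\ne0$. As $t\le\nu$, we have $\|\cdot\|_t\ge\|\cdot\|_\nu\ge C^{-1}\|A\cdot\|$. So \eqref{e:dataspace} gives $|P(r_{i_0})|\lesssim\kappa$. Lemma \ref{l:rep} and Proposition \ref{p:heinz} give
\[
\sum_i\lambda_i^{a-1}E(r_i)\lesssim\kappa^2n^{-\bar\tau}.
\]
For $l\ge1$, let $i_l$ minimize $E(r_i)$ over $2^li_0\le i<2^{l+1}i_0$. This range contains $\asymp\lambda_{i_l}^{-d'}$ indices, all with $\lambda_i\asymp\lambda_{i_l}\asymp2^{-l/d'}$. Hence
\begin{equation}\label{e:shell}
E(r_{i_l})\lesssim\kappa^2\lambda_{i_l}(n\lambda_{i_l})^{-\bar\tau}.
\end{equation}
The same bound holds for $l=0$, from the single term $i=i_0$.

Since $1-r_{i_{l+1}}\asymp\lambda_{i_l}$, the second inequality in Lemma \ref{l:weights} gives
\[
|P(r_{i_{l+1}})-P(r_{i_l})|\lesssim\kappa\,(n\lambda_{i_l})^{-\bar\tau/2}.
\]
Let $l_*=\lfloor d'\log_2n\rfloor$, so that $n\lambda_{i_{l_*}}\asymp1$. Because $\bar\tau>0$, these bounds form a geometric series over $l<l_*$, and $|P(r_{i_{l_*}})|\lesssim\kappa$. On the other hand, the first inequality in Lemma \ref{l:weights} and \eqref{e:shell} give $|1-P(r_{i_{l_*}})|\lesssim\kappa$. Adding the two, $1\lesssim\kappa$.
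\end{proof}

\subsection{Minimax Analysis}

The lower bounds are obtained by a standard argument, which we include since $A$ is not diagonal. We use the van Trees inequality \cite{VT,GL} in the following form. Suppose that a Gaussian shift model for $\theta\in\R^m$ has Fisher information matrix $\mathcal I$. Give the coordinates of $\theta$ independent priors with density $\ell^{-1}\cos^2(\pi\theta_i/(2\ell))$ on $[-\ell,\ell]$. Then every estimator of finite Bayes risk satisfies
\[
\E[(\hat\theta-\theta)(\hat\theta-\theta)^{\mathsf T}]\ge(\mathcal I+\pi^2\ell^{-2}I)^{-1}.
\]

\begin{prop}\label{p:lower}
Let Assumption \ref{a1} hold. If $\Sigma^{t-\nu}$ is trace class, then $\liminf_nn\calM_n(A)\ge\gamma^2\Tr(LL^*)$. If Assumption \ref{a2} holds, then $\calM_n(A)\gtrsim\varepsilon_n$ for all $s,t\ge0$, uniformly in $A\in\calA$.
\end{prop}

\begin{proof}
Consider $\ut=u_0+\sum_{i\le m}\theta_i\sigma_i^{-\nu/2}\varphi_i$, with $|\theta_i|\le\ell$ and $\ell^2=R^2\sigma_m^{s+\nu}/m$. These points lie in $\Theta_s$. The Fisher information is $n\gamma^{-2}M_m$, where $M_m=(\inner{M\varphi_i}{\varphi_j})_{i,j\le m}\le C^2I$. Hence
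\begin{equation}\label{e:vt}
\calM_n(A)\ge\sum_{i\le m}\sigma_i^{t-\nu}\big[(n\gamma^{-2}M_m+\pi^2\ell^{-2}I)^{-1}\big]_{ii}.
\end{equation}
For fixed $m$, this gives $\liminf_nn\calM_n(A)\ge\gamma^2\sum_{i\le m}\sigma_i^{t-\nu}[M_m^{-1}]_{ii}$. Now $[M_m^{-1}]_{ii}$ is the supremum of $2\inner{x}{\varphi_i}-\inner{Mx}{x}$ over the span of $\varphi_1,\dots,\varphi_m$, so it increases to $\inner{M^{-1}\varphi_i}{\varphi_i}$ as $m\to\infty$. The first claim follows from monotone convergence and \eqref{e:G}.

Under Assumption \ref{a2}, take $m=\lceil n^{d/(s+\nu+d)}\rceil$. Then $\ell^{-2}\asymp n$, and \eqref{e:vt} gives $\calM_n(A)\gtrsim n^{-1}\sum_{i\le m}i^{(\nu-t)/d}\asymp\varepsilon_n$.
\end{proof}

\begin{prop}\label{p:expansion}
Let Assumption \ref{a1} hold, with $\Sigma^{t-\nu}$ trace class and $\Sigma^s\le c_\Gamma\Gamma$. Let $\bar\eta_n=n^{-1}\sum_{j\le n}\eta_j$. For fixed $\alpha$ and $A$,
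\[
\lim_{n\to\infty}\ \sup_{\ut\in\Theta_s}n\,\E\|\Sigma^{t/2}(\bar u_n-\ut)-L\bar\eta_n\|^2=0 .
\]
\end{prop}

\begin{proof}
We have $\Sigma^{t/2}=LA$. With $z$ as in Lemma \ref{l:white}, \eqref{e:dataspace} gives
\[
\Sigma^{t/2}(\bar u_n-\ut)-L\bar\eta_n=L\rho_n(H)Bz-\frac1n\sum_{j=1}^nL\,r(H)^{n-j+1}\eta_j .
\]
Recall that $L$ vanishes on $(\Ran A)^\perp$. Bounding the operator norm of $L\rho_n(H)B$ by its Hilbert--Schmidt norm, the supremum is at most
\[
\sum_i\|L\chi_i\|^2\Big[c_\Gamma R^2\,n\lambda_i\rho_n(\lambda_i)^2+\frac{\gamma^2}{n}\sum_{k=1}^nr(\lambda_i)^{2k}\Big].
\]
By Lemma \ref{l:scalar}, the bracket is at most $c_\Gamma R^2\alpha+\gamma^2$. It tends to zero for each $i$, because $\lambda_i>0$. As $\sum_i\|L\chi_i\|^2<\infty$, dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:efficient}]
If $s\ge1$ and $\Sigma^{t-\nu}$ is trace class, then $t>\nu$ and $\hat s+\hat t\ge1+\nu$. So $\sfB(h)\le h$ for $h\le1$ by \eqref{e:compare}, while $\sfV(h)\le\Tr\Sigma^{t-\nu}$. Theorem \ref{t:sharp} gives the rate $O(n^{-1})$.

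Conversely, suppose that this rate holds. Since $\sfV(h)$ increases to $\Tr\Sigma^{t-\nu}$ as $h\downarrow0$, the trace is finite. Along $n_i=\lceil\alpha/\mu_i\rceil$ we have $h\asymp\mu_i$, and hence $n_i\sfB(h)\gtrsim\sigma_i^{\hat s+\nu}/\mu_i=\sigma_i^{\hat s-1}$. This stays bounded only if $s\ge1$.

Finally, $\sqrt nL\bar\eta_n\sim N(0,\gamma^2LL^*)$ for every $n$. Proposition \ref{p:expansion} with $\Gamma=\Sigma$ therefore gives the limit law and the limit of $n\calR_n$. The limit of $n\calM_n$ follows from $\calM_n\le\calR_n$ and Proposition \ref{p:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:adaptive}]
By Proposition \ref{p:lower}, only the upper bound in \eqref{e:adaptive} and the limit of the ratio need proof. Write
\[
Q_j\Sigma^{\nu/2}(\bar u_n-u_0)=\theta_j+b_j+\xi_j,
\]
where the three terms are the images under $Q_j\Sigma^{\nu/2}$ of $\ut-u_0$, $\bar I_n^{\rm bias}$ and $\bar I_n^{\rm var}$. By Lemma \ref{l:white}, $\xi_j$ is a centered Gaussian vector of dimension $2^j$ with covariance at most $\delta_n^2I$. With $\kappa_j=2^{j(\nu-t)/d}$, Assumption \ref{a2} gives
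\[
\|x\|_t^2\asymp\sum_j\kappa_j\|Q_jx\|_\nu^2,\qquad \sum_j2^{j(s+\nu)/d}\|\theta_j\|^2\lesssim R^2 .
\]

Apply Lemma \ref{l:block} to each block with $2^j>\log n$. The other blocks are always retained, and for them
\[
\E\|b_j+\xi_j\|^2\le\|b_j\|^2\one\{\|b_j\|^2>2^{j+2}\delta_n^2\}+5\cdot2^j\delta_n^2 .
\]
Summing over $j$, we find $\E\|\hat u_n-\ut\|_t^2\lesssim D_1+D_2+D_3$, where
\begin{align*}
D_1&=\sum_j\kappa_j\min\{\|\theta_j\|^2,2^j\delta_n^2\}+\delta_n^2\sum_{2^j\le\log n}\kappa_j2^j,\\
D_2&=\sum_j\kappa_j\|b_j\|^2\,\one\{\|b_j\|^2>2^{j+2}\delta_n^2\},\\
D_3&=\delta_n^2\sum_j\kappa_j(2/e)^{2^{j-1}}.
\end{align*}
The series in $D_3$ converges, so $D_3\lesssim n^{-1}\lesssim\varepsilon_n$. For $D_1$, let $m=n^{d/(s+\nu+d)}$, and note that $\log n\lesssim m$. Splitting at $2^j=m$,
\[
D_1\lesssim\frac1n\sum_{2^j\le m}2^{j(\nu+d-t)/d}+R^2m^{-(s+t)/d}\lesssim\varepsilon_n .
\]

Suppose that $\Sigma^s\le c_\Gamma\Gamma$. By Lemma \ref{l:white},
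\[
\sum_j\|b_j\|^2\le c_\Gamma\alpha R^2\gamma^{-2}\,\delta_n^2 .
\]
Thus only blocks with $2^{j+2}<c_\Gamma\alpha R^2\gamma^{-2}$ contribute to $D_2$. This set of blocks does not depend on $n$, so $D_2\lesssim n^{-1}$.

Suppose instead that $\Gamma=\Sigma$, $t\le\nu$ and $1-d\le s<1$. Then Proposition \ref{p:bias} and \eqref{e:compare} give
\[
D_2\lesssim\|\bar I_n^{\rm bias}\|_t^2\lesssim n^{-\frac{s+t}{1+\nu}}\le\varepsilon_n,
\]
because $s+\nu+d\ge1+\nu$.

This proves \eqref{e:adaptive}, with constants that depend on $A$ only through $C$ and $\nu$. Taking $t=0$ shows that the series \eqref{e:hat} converges in $X$ almost surely.

Finally, let $t>\nu+d$, so that $\Sigma^{t-\nu}$ is trace class. Every discarded block lies below its threshold, and hence, almost surely,
\[
n\|\hat u_n-\bar u_n\|_t^2\lesssim\sum_{2^j>\log n}2^{j(\nu+d-t)/d}.
\]
The right side is deterministic, independent of $\ut$, and tends to zero. By Proposition \ref{p:expansion}, $n\sup_{\Theta_s}\E\|\hat u_n-\ut\|_t^2\to\gamma^2\Tr(LL^*)$. By Proposition \ref{p:lower}, $n\calM_n(A)$ has the same limit.
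\end{proof}

\section{An Example}\label{s:example}

We add a potential to the test problem of \cite{JS}. On periodic functions in $L^2(0,2\pi)$, take
\[
A=\big(I-\tfrac{d^2}{dx^2}+V\big)^{-1},\qquad \Sigma=\big(I-\tfrac{d^2}{dx^2}\big)^{-2},\qquad 0\le V\in L^\infty .
\]
In general, $A^*A$ and $\Sigma$ do not commute. The self-adjoint operator $A^{-1}$ is an isomorphism from $H^2$ onto $L^2$, so $\|Ax\|\asymp\|x\|_{H^{-2}}$ by duality. Assumptions \ref{a1} and \ref{a2} hold with $\nu=1$ and $d=1/4$. The norm $\|\cdot\|_t$ is that of $H^{-2t}$, and $\Theta_s$ is a ball in $H^{2s}$.

For $\ut-u_0\in H^2$ and any fixed $\alpha$, the plain average is efficient, at rate $n^{-1}$, in $H^{-k}$ for every $k>5/2$.

Now measure the mean squared error in $L^2$, over a ball of $H^{10}$. At fixed $\alpha$, the plain average has error of order $n^{-3/8}$, and no reweighting improves on this. The best rate that tuning $\alpha$ can guarantee over $\calA$ is $n^{-12/17}$. Thresholding the Fourier coefficients of the untuned average, as in \eqref{e:hat}, gives the minimax rate $n^{-4/5}$.

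\section{Discussion}\label{s:disc}

Without diagonalization, the variance of averaged 3DVAR has the same order as in the diagonal case. Its bias does not: in the worst case it saturates separately at $s=\nu+2$ and at $t=\nu$. This saturation is compatible with the rate $n^{-1}$, since for $s\ge1$ the squared bias is already $O(n^{-1})$ at $t=\nu$. The same fact is what allows a threshold set at the noise level to deliver minimax rates without tuning the filter.

Several questions remain. The threshold in \eqref{e:hat} uses an upper bound on $C\gamma$, which it would be useful to estimate from the iterates. Theorem \ref{t:adaptive} identifies the sharp constant only for $t>\nu+d$, and it is limited to polynomially decaying spectra. We have also not treated the continuous time filters of \cite{LNW}.

\end{document}
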